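\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CBT}{C_{\mathrm{BT}}}

\begin{document}
\title{Near-Optimal Latency for Wireless Edge Caching at Every System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restless bandit model of wireless edge caching introduced by Xiong, Wang, Li and Singh. An edge server caches $B$ of $M$ contents, multicasts them over unreliable channels, and aims to minimize average latency. We show that the Whittle index policy can be worse than optimal by an arbitrarily large factor, even with any fixed number of extra cache slots. We then construct an explicit \emph{balanced threshold policy} with three guarantees, valid for all request rates and system sizes. First, its latency is at most $11$ times the optimum if the contents share a delivery rate, and at most $8\kappa+7$ times the optimum if delivery rates differ by a factor of at most $\kappa$. Second, for arbitrary delivery rates, $K$ extra slots bring it within a factor $1+1/K$ of Whittle's relaxation. No policy achieves a smaller worst-case factor. Third, without extra slots it is within a factor $1+8\sqrt M/B$ of optimal. The first guarantee requires a new lower bound, since the relaxation has an unbounded gap. For unknown parameters and a slightly larger cache, we learn near-optimal thresholds from a trace whose length depends on $M$ only through $\log M$ and the optimal cost. For arbitrary time-varying requests and channels, we show that a rule with no parameters is never worse than the best static allocation in hindsight.
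\end{abstract}

\begin{IEEEkeywords}
Wireless Edge Caching, Restless Bandits, Whittle Index Policy, Approximation Algorithms, Product-Form Networks
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{wireless} edge server can hold only a small part of the catalogue that its users request. Since it transmits over a shared medium, one cached content can serve all the users waiting for it. This creates a tradeoff. Delaying a popular content increases the latency of its users, but later transmissions then reach more of them at once, which frees the cache for other contents.

Xiong, Wang, Li and Singh \cite{xiong} formulated this tradeoff as a restless multi-armed bandit (RMAB) whose cost is the average number of outstanding requests. They proposed the Whittle index policy and developed Q-learning algorithms for its indices. Their justification of the policy is asymptotic, with the cache size $B$ proportional to the number of contents $M$, and their learning bound concerns the error in the learned parameters. Neither bounds the latency of a given system. The distinction matters in practice: one of their real-trace experiments has $M>1.4$ million and $B=4000$, and the other has about two requests per content.

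In this work, we ask \emph{whether a tractable policy has near-optimal latency on every instance, and how much must be learned to run it.}

\subsection{A Near-Optimal Policy for Wireless Edge Caching}

Let $\OPT(B)$ be the optimal cost, and let $L(b)$ be the value of Whittle's relaxation, in which $b$ slots are used on average. We first show that the Whittle index policy has no finite approximation ratio, even with exact indices (Section~\ref{sec:policy}). It always gives priority to sufficiently rare contents, and these can lock a popular content out of the cache for long periods.

Our policy keeps the thresholds of the relaxation, but shares the cache among the contents above their thresholds in a way that makes the joint queue process reversible. Its cost $\CBT(B)$ satisfies
\begin{equation}\label{eq:F}
\CBT(B)\le F(B):=\min_{0<b<B}\Big\{L(b)+\frac{b}{B-b}\Big\}.
\end{equation}
Thus enforcing the hard constraint costs no more than one $M/M/1$ queue of load $b/B$, however many contents there are and however slowly they mix.

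We also prove a converse: $F(B)\le 11\,\OPT(B)$ when the contents share a delivery rate, as they do in the synthetic experiments of \cite{xiong}. In that case \eqref{eq:F} determines the optimal latency up to an absolute constant, from light traffic to heavy overload. For arbitrary delivery rates, it gives the exact worst-case gap of the relaxation under cache augmentation:
\[
\sup_{\text{instances}}\frac{\OPT(B+K)}{L(B)}=1+\frac1K,\qquad K=1,2,\ldots
\]
In particular, one extra slot always yields a $2$-approximation. These results are stated in Section~\ref{sec:analysis}.

\subsection{Unknown and Time-Varying Parameters}

The policy depends on the system only through one threshold per content. In Section~\ref{sec:learning} we learn these thresholds with a guarantee on the resulting latency. Rare contents need not be learned individually, since only their total load matters. We also drop all stochastic assumptions and show that sharing the cache in proportion to queue lengths has no regret against static allocations.

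\section{Related Work}

To our knowledge, no approximation guarantee that is uniform over instances was known for this model. Three lines of work are closest to ours.

\textbf{Content Caching and Multicast.} The model, its threshold structure and its Whittle indices are due to \cite{xiong}. A related RMAB model with waiting costs appears in \cite{koley}. Broadcast scheduling with adversarial requests and reliable channels has constant-competitive algorithms when the server is given extra speed \cite{edmonds,bkn}. The proportional rule in Section~\ref{sec:learning} is a capped version of the rule of Edmonds and Pruhs \cite{edmonds}. Our analysis of it uses the defining inequality of proportional fairness \cite{kelly97}.

\textbf{Restless Multi-Armed Bandits.} The Whittle index policy \cite{whittle} is asymptotically optimal under a global attractor condition \cite{weber,verloop}. Indices for birth--death arms were studied in \cite{larranaga}. Recent policies attain a gap of order $M^{-1/2}$ per arm without the attractor condition \cite{hong}, including for fully heterogeneous arms \cite{zhang}. Sample complexity for such systems is studied in \cite{wu}. The guarantee of \cite{zhang} assumes a finite state space, bounded rewards, bounded mixing times and a budget proportional to $M$. None of these is assumed here. Guha, Munagala and Shi \cite{guha} obtained constant factors for a different class of bandits by comparing with a linear relaxation. In our model Whittle's relaxation cannot certify any constant (Proposition~\ref{prop:sharp}).

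\textbf{Product-Form Scheduling.} Allocations of the form $\Phi(\bS-\be_m)/\Phi(\bS)$ are classical \cite{kelly79,bonald}. Our $\Phi$ is a thresholded version of the store-and-forward allocation of Massouli\'e, analyzed by Bonald and Prouti\`ere \cite{bonald} and applied to switched networks by Shah, Walton and Zhong \cite{shah}. There the load is fixed by the arrivals. With multicast it depends on the queue lengths, and the raw load may far exceed $B$. Our observation is that the hidden store-and-forward queue acts as a random increase of the thresholds, which can only reduce the load. Our lower bound follows the method of deriving constraints on all policies from test functions \cite{bpt}.

\section{System Model and Problem Formulation}\label{sec:model}

All proofs are given in the appendices. We write $|\mathbf x|=\sum_m x_m$ and $x^+=\max\{x,0\}$, and $\be_m$ is the $m$-th unit vector.

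\subsection{System Model}

There are $M\ge2$ contents and a cache of integer size $B\ge1$. Requests for content $m$ arrive as a Poisson process of rate $\lambda_m>0$, independently across contents. Let $S_{m,t}$ be the number outstanding at time $t$, with $\bS_0=\mathbf 0$. No request is dropped, so we do not impose the artificial bound $S_{max}$ of \cite{xiong}.

\textbf{Actions.} A policy chooses, without knowledge of the future, an \emph{airtime} vector $\bA_t\in[0,1]^M$ with $|\bA_t|\le B$. Fractional airtime means time-sharing. The model of \cite{xiong} has $\bA_t\in\{0,1\}^M$. Allowing fractions only strengthens the benchmark, and Remark~\ref{rem:integer} implements our policy with binary actions at the same cost.

\textbf{Delivery.} Queue $m$ decreases by one at rate $\nu_mS_{m,t}A_{m,t}$, where $\nu_m>0$. Equivalently, each request has an independent exponential \emph{size} with mean $1/\nu_m$. It leaves once its content has received that much airtime since its arrival. We put
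\[
\rho_m=\lambda_m/\nu_m,\qquad \kappa=\max_m\nu_m/\min_m\nu_m .
\]

\subsection{Average Latency Minimization}

By Little's law, average latency is proportional to
\[
C_\pi=\limsup_{T\to\infty}\frac1T\,\E_\pi\!\int_0^T|\bS_t|\,dt .
\]
Let $\OPT(B)=\inf_\pi C_\pi$. For real $b>0$, let $L(b)$ be the same infimum when the constraint $|\bA_t|\le B$ is replaced by $\limsup_T T^{-1}\E\int_0^T|\bA_t|\,dt\le b$. Then $L(B)\le\OPT(B)$.

\subsection{The Relaxation and the Whittle Index}

Consider one content and drop its subscript. For real $r\ge0$ and integer $s$, put
\[
g_r(s)=\min\{1,(s+1-r)^+\},\qquad \Gamma(r)=\sum_{s\ge0}g_r(s)\frac{\rho^s}{s!}.
\]
Note that $g_r(s-j)=g_{r+j}(s)$. The \emph{threshold-$r$ rule} gives airtime $g_r(s-1)$ in state $s$. For integer $r$, it caches the content exactly when $s>r$. Since $g_r(s)=1$ whenever $g_r(s-1)>0$, detailed balance gives the stationary law\footnote{Proposition 5 of \cite{xiong} lists the law of the embedded jump chain. The objective is a time average, so we use the continuous-time law.}
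\[
\phi_r(s)=\frac{g_r(s)\rho^s}{s!\,\Gamma(r)} .
\]
Let $\E_r$ denote expectation under $\phi_r$. The mean airtime is $a(r)=\E_r[g_r(S-1)]$, and the cost is $c(r)=\E_r[S]$.

\begin{proposition}\label{prop:single}
Let $r\ge0$ be real and $R\ge0$ an integer.
\begin{enumerate}
\item[(i)] $a(r)=\Gamma(r+1)/\Gamma(r)=\rho\,\E_r[1/(S+1)]$ and $a(r)\le\rho=c(0)\le c(r)$. Moreover,
\begin{gather}
a(r+1)\le a(r),\qquad c(r+1)\le c(r)+1,\label{eq:shift}\\
a(R)\le\rho/(R+1),\qquad c(R)\le\rho+R.\label{eq:crude}
\end{gather}
\item[(ii)] As functions of $\rho$, $a(r)$ and $c(r)$ are nondecreasing, while $a(R)/\rho$ and $c(R)/\rho$ are nonincreasing.
\item[(iii)] For $R\ge1$, the quantity $W(R)=\dfrac{c(R)-c(R-1)}{a(R-1)-a(R)}$ is finite and increasing in $R$, and $W(R)\ge R(R+1)/\rho$.
\end{enumerate}
\end{proposition}

Part (iii) verifies the monotonicity that is a hypothesis in \cite[Proposition 4]{xiong}. Hence $W(R)$ is the Whittle index of state $R$, with $W(0)=0$.

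For a threshold vector $\br$, write $a(\br)=\sum_ma_m(r_m)$ and $c(\br)=\sum_mc_m(r_m)$. The next lemma summarizes an arbitrary policy by a stationary pair.

\begin{lemma}\label{lem:pair}
Let $\pi$ be feasible for the relaxation with budget $b$, with $C_\pi<\infty$. There is a random pair $(\bS,\bA)$ with $\E|\bS|\le C_\pi$ such that, for every bounded $f$,
\begin{equation}\label{eq:bar}
\E\sum_m\Big[\lambda_m\big(f(\bS+\be_m)-f(\bS)\big)+\nu_mS_mA_m\big(f(\bS-\be_m)-f(\bS)\big)\Big]=0 .
\end{equation}
The law of each $S_m$ is a mixture of that content's laws $\phi_0,\phi_1,\ldots$, and
\begin{equation}\label{eq:first}
\sum_m\rho_m\,\E\frac1{S_m+1}\le b .
\end{equation}
If $\pi$ obeys the hard constraint, then $|\bA|\le B$ almost surely.
\end{lemma}

\begin{proposition}\label{prop:relax}
$L(b)=\min\{c(\br):a(\br)\le b\}$, and $L$ is convex. If $R_1,\dots,R_M$ are random nonnegative integers with $\sum_m\E\,a_m(R_m)\le b$, then $L(b)\le\sum_m\E\,c_m(R_m)$.
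\end{proposition}

\section{The Balanced Threshold Policy}\label{sec:policy}

\subsection{The Whittle Index Policy Has No Approximation Ratio}

Let $C_{\mathrm W}(n)$ be the cost of caching the $n$ contents with the largest indices $W_m(S_{m,t})$, with any tie-breaking rule.

\begin{proposition}\label{prop:whittle}
\begin{enumerate}
\item[(i)] For every $B\ge1$, the ratio $C_{\mathrm W}(B)/\OPT(B)$ is unbounded over instances with $\kappa=1$.
\item[(ii)] For every $n\ge1$, the ratio $C_{\mathrm W}(n)/\OPT(1)$ is unbounded over all instances.
\end{enumerate}
\end{proposition}

These instances have one popular content and a long tail of rare ones. They do not contradict asymptotic optimality with $B/M$ fixed.

\subsection{The Policy}

\begin{definition}\label{def:bt}
Given thresholds $\br\in[0,\infty)^M$, let
\begin{equation}\label{eq:Phi}
\Phi(\bS)=\sum_{\bu\in\mathbb N^M}\frac{|\bu|!}{B^{|\bu|}}\prod_{m}\frac{g_{r_m}(S_m-u_m)}{u_m!},
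\end{equation}
where $\mathbb N=\{0,1,\dots\}$. This finite sum is positive exactly when $\bS\ge\lfloor\br\rfloor$ coordinatewise. In those states the \emph{balanced threshold policy} uses
\begin{equation}\label{eq:policy}
A_m(\bS)=\Phi(\bS-\be_m)/\Phi(\bS).
\end{equation}
In other states it uses the action of the coordinatewise maximum $\bS\vee\lfloor\br\rfloor$.
\end{definition}

\begin{lemma}\label{lem:feasible}
The allocation \eqref{eq:policy} satisfies $0\le A_m(\bS)\le1$ and $|\bA(\bS)|\le B$.
\end{lemma}

Algorithm~\ref{alg:bt} chooses the thresholds, and $\CBT(B)$ denotes its cost. The minimum in \eqref{eq:F} is attained, since the objective is convex and diverges at both endpoints. The Whittle indices keep a role: the solutions of the relaxation are traced out by raising thresholds in increasing order of $W_m(R)$.

\begin{algorithm}[h]
\caption{Balanced Threshold Caching}\label{alg:bt}
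\begin{algorithmic}[1]
\STATE Find $b\in(0,B)$ minimizing the convex function $L(b)+b/(B-b)$.
\STATE Find $\br$ with $a(\br)\le b$ and $c(\br)=L(b)$.
\STATE Whenever the state changes, set the airtimes by Definition~\ref{def:bt}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The value $\Phi(\bS)$ equals $\sum_n n!B^{-n}$ times the coefficient of $z^n$ in $\prod_m\sum_j g_{r_m}(S_m-j)z^j/j!$. This polynomial has degree $X=|\bS-\lfloor\br\rfloor|$, and at most $X$ contents receive airtime. A decision therefore takes $O(M+X^3)$ arithmetic operations.
\end{remark}

\begin{remark}\label{rem:integer}
Binary actions suffice, by a standard device \cite{feinberg}. Since $B$ is an integer, $\bA(\bS)$ is the mean of a distribution $\mu$ on $\{\alpha\in\{0,1\}^M:|\alpha|\le B\}$ with at most $M+1$ atoms. Let $Q(\alpha)$ be the total jump rate in state $\bS$ under $\alpha$, and let $\bar Q=\sum_\alpha\mu(\alpha)Q(\alpha)$. On entering $\bS$, draw $\alpha$ with probability $\mu(\alpha)Q(\alpha)/\bar Q$ and hold it until the next jump. The jump probabilities and the mean holding time $1/\bar Q$ are those of \eqref{eq:policy}, so the average cost is unchanged.
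\end{remark}

\section{Performance Analysis}\label{sec:analysis}

\subsection{An Upper Bound for Every Instance}

\begin{theorem}\label{thm:upper}
If $a(\br)<B$, the balanced threshold policy with thresholds $\br$ has cost at most
\[
c(\br)+\frac{a(\br)}{B-a(\br)} .
\]
In particular, $\OPT(B)\le\CBT(B)\le F(B)$.
\end{theorem}

\begin{remark}
The bound on the stationary mean uses only that the weights $\rho^s/s!$ are positive, log-concave and summable. It thus holds for any arms with positive birth rates $\lambda_m(s)$ and death rates $d_m(s)A_m$, provided $\lambda_m(s)/d_m(s+1)$ is nonincreasing and eventually below one.
\end{remark}

\subsection{A Lower Bound for Every Policy}

The relaxation sees only the constraint \eqref{eq:first}. The hard constraint implies a second one. Roughly, if queues are usually empty, then the cache must have spare capacity.

\begin{lemma}\label{lem:second}
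Let $(\bS,\bA)$ be the pair of Lemma~\ref{lem:pair} for a policy obeying the hard constraint. Put $p_m=\PP(S_m\ge1)$, $P=\sum_mp_m$ and
\[
q=1-\frac1B\sum_m\rho_m(1-p_m)^2 .
\]
Then $q\ge1/(4\kappa P+4/3)$. If $\kappa=1$, then $q\ge1/(2P+1)$.
\end{lemma}

\subsection{Approximation Guarantees}

We can now state our main result.

\begin{theorem}\label{thm:main}
The following hold for all $M$, $B$, $(\lambda_m)$ and $(\nu_m)$.
\begin{enumerate}
\item[(a)] $\CBT(B)\le F(B)\le(8\kappa+7)\,\OPT(B)$. If $\kappa=1$, then $\CBT(B)\le F(B)\le11\,\OPT(B)$.
\item[(b)] For every integer $K\ge1$, $\CBT(B+K)\le(1+1/K)L(B)\le(1+1/K)\,\OPT(B)$.
\item[(c)] $\CBT(B)\le L(B)+\sqrt{16L(B)+8M}$. If $B\le M$, then also $\CBT(B)\le(1+8\sqrt M/B)\,L(B)$.
\end{enumerate}
\end{theorem}

By (c), the policy is asymptotically optimal, uniformly over all rates, as soon as $B/\sqrt M\to\infty$. The factor in (b) and the scale $\sqrt M$ in (c) are best possible for comparisons with the relaxation.

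\begin{proposition}\label{prop:sharp}
Let $\nu_m=1$ and $\lambda_m=B/M$ for all $m$. Then $L(B)=B$ and $\OPT(B)\ge(\sqrt M-1)/2$. For every fixed integer $K\ge1$,
\[
\liminf_{B\to\infty}\ \liminf_{M\to\infty}\ \frac{\OPT(B+K)}{L(B)}\ge1+\frac1K .
\]
\end{proposition}

\section{Caching with Unknown Parameters}\label{sec:learning}

In this section the edge uses time-sharing, so \eqref{eq:policy} requires only $\br$ and the cache size.

\subsection{Learning the Thresholds}

When a request completes, the edge learns its size, which is the airtime its content received while it waited. Algorithm~\ref{alg:learn} uses the sizes of the requests arriving in $[0,2T]$, collected under any policy that eventually serves them. It needs a lower bound $\nu_0\le\min_m\nu_m$ and an upper bound $Z\ge\max\{B,L(B)\}$. For $\epsilon,\delta\in(0,1)$, set
\[
\vartheta=\frac{\epsilon B}{Z},\qquad \eta=\frac{\epsilon\sqrt\vartheta}{6},\qquad T=\frac{36\,Z}{\nu_0\,\epsilon^3B}\ln\frac{2(M+1)}\delta .
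\]

\begin{algorithm}[h]
\caption{Threshold Learning}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Let $T\hat\rho_m$ be the total size of the requests for $m$ arriving in $[0,T]$.
\STATE Call $m$ \emph{hot} if $\hat\rho_m\ge\vartheta$, and \emph{cold} otherwise. For hot $m$, put $\bar\rho_m=(\sqrt{\hat\rho_m}+\eta)^2$.
\STATE Let $T\hat\rho_{\rm c}$ be the total size of all requests for cold contents arriving in $(T,2T]$. Put $\bar\rho_{\rm c}=(\sqrt{\hat\rho_{\rm c}}+\eta)^2$.
\STATE Give the cold contents threshold $0$. Give the hot contents the thresholds that solve the relaxation with loads $\bar\rho_m$ and budget $(1+4\epsilon)B-\bar\rho_{\rm c}$. If this budget is not positive, use threshold $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
With probability at least $1-\delta$, the thresholds returned by Algorithm~\ref{alg:learn} have the following property. For every $K\ge1$ and every cache size $B'\ge(1+4\epsilon)B+K$, the balanced threshold policy with these thresholds has cost at most $(1+\epsilon)(1+1/K)\,\OPT(B)$.
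\end{theorem}

The window $T$ does not depend on the smallest request rate. Most contents may never appear in the trace.

\subsection{Arbitrary Requests and Channels}

Now let arrival times and sizes be arbitrary, with finitely many arrivals in bounded intervals. Sizes may differ from request to request, which models unequal and changing channels. The \emph{proportional rule} caches all nonempty contents if there are at most $B$ of them. Otherwise it sets $A_m=\min\{1,S_m/w\}$, with $w>0$ chosen so that $|\bA|=B$.

\begin{theorem}\label{thm:prop}
Let $Y_m(T)$ be the total size of the requests for $m$ arriving by time $T$. For every input and every $T$, the proportional rule satisfies
\begin{equation}\label{eq:regret}
\int_0^T|\bS_t|\,dt\le\inf\Big\{\sum_m\frac{Y_m(T)}{\beta_m}:\ \beta\in(0,1]^M,\ |\beta|\le B\Big\}.
\end{equation}
In the model of Section~\ref{sec:model}, it therefore has $T^{-1}\E\int_0^T|\bS_t|\,dt\le\OPT(B)+M$ for every $T$.
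\end{theorem}

The sum in \eqref{eq:regret} is exactly the total latency of these requests under the static airtimes $\beta$. In the Poisson model, no learning algorithm can improve the long-run cost of this rule by more than one outstanding request per content.

\section{Conclusion}

For the caching model of \cite{xiong}, the Whittle index policy can be arbitrarily far from optimal. The thresholds of the same relaxation, combined through a balanced allocation, give guarantees at every system size. We leave open whether the dependence on $\kappa$ in Theorem~\ref{thm:main}(a) can be removed without an extra slot. As in \cite{xiong}, changing the cached set is free in our model, and fetching costs would require further ideas.

\appendices

\section{Proofs for Section~\ref{sec:model}}

We often use the likelihood-ratio comparison: if the ratio of two distributions on $\mathbb N$ is nondecreasing, then the first is stochastically larger.

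\subsection{Proof of Proposition~\ref{prop:single}}

(i) The identity $g_r(s-1)g_r(s)=g_{r+1}(s)$ gives $a(r)=\Gamma(r+1)/\Gamma(r)$. Detailed balance reads
\[
\rho\,\phi_r(s)=(s+1)\,g_r(s)\,\phi_r(s+1).
\]
Dividing by $s+1$ and summing gives $a(r)=\rho\E_r[1/(S+1)]\le\rho$. Summing without dividing gives $\rho\le c(r)$, with equality for $r=0$.

Let $k=\lfloor r\rfloor$. Under $\phi_r$, the excess $S-k$ has law proportional to $g_{r-k}(x)\rho^x/(k+x)!$. Under $\phi_{r+1}$, the excess $S-k-1$ has law proportional to $g_{r-k}(x)\rho^x/(k+1+x)!$, which is stochastically smaller. In both cases the airtime is the nondecreasing function $g_{r-k}(x-1)$ of the excess $x$. This proves \eqref{eq:shift}. The bounds \eqref{eq:crude} follow from $S\ge R$ and from \eqref{eq:shift}.

(ii) The law $\phi_r$ increases with $\rho$ in likelihood ratio. Hence $a(r)$ and $c(r)$ are nondecreasing, and $a(R)/\rho=\E_R[1/(S+1)]$ is nonincreasing. Finally, $c(0)/\rho=1$, and $c(R)/\rho=\Gamma(R-1)/\Gamma(R)=1/a(R-1)$ for $R\ge1$.

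(iii) The law $\phi_{R-1}$ is a mixture of $\phi_R$ and a point mass at $R-1$, the latter with some weight $\omega>0$. Hence
\[
c(R)-c(R-1)=\omega\,\E_R[S+1-R],\qquad a(R-1)-a(R)=\frac{\omega\rho}R\,\E_R\Big[\frac{S+1-R}{S+1}\Big].
\]
Both are positive. Let $\tilde\E_R$ refer to the law proportional to $(s+1-R)^+\rho^s/s!$. Then
\[
W(R)=\frac{R}{\rho\,\tilde\E_R[1/(S+1)]}\ge\frac{R(R+1)}\rho .
\]
The ratio $(s-R)/(s+1-R)$ increases on $s\ge R$, so $\tilde\E_R[1/(S+1)]$ is nonincreasing in $R$. Thus $W$ is increasing. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

Average the law of $(\bS_t,\bA_t)$ over $t\in[0,T]$. Since $C_\pi<\infty$, these averages are tight as $T\to\infty$. Let $(\bS,\bA)$ have the law of a subsequential weak limit. Then $\E|\bS|\le C_\pi$ and $\E|\bA|\le b$, and the closed constraint $|\bA|\le B$ is preserved if $\pi$ obeys it.

For finitely supported $f$, the sum in \eqref{eq:bar} is a bounded continuous function of $(\bS,\bA)$. By Dynkin's formula its time-averaged expectation is $O(1/T)$, so \eqref{eq:bar} holds. For bounded $f$, apply this to $f\cdot\one\{|\bS|\le n\}$ and let $n\to\infty$. The sums are dominated by a constant times $1+|\bS|$.

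Taking $f=\one\{S_m>s\}$ gives
\[
\rho_m\PP(S_m=s)=(s+1)\,\E[A_m;\,S_m=s+1].
\]
Dividing by $s+1$ and summing over $s$ and $m$ proves \eqref{eq:first}. Since $A_m\le1$, the same identity shows that $h(s)=\PP(S_m=s)\,s!/\rho_m^s$ is nondecreasing. With $h(-1)=0$, the law of $S_m$ is therefore the mixture $\sum_R(h(R)-h(R-1))\Gamma_m(R)\,\phi_R$. \qed

\subsection{Proof of Proposition~\ref{prop:relax}}

As $r$ runs over $[R,R+1]$, the law $\phi_r$ runs over all mixtures of $\phi_R$ and $\phi_{R+1}$. By Proposition~\ref{prop:single}(i), both $a$ and $c$ are linear in this law. So $(a(r),c(r))$ traces the polygon through the points $(a(R),c(R))$, whose slopes are $-W(R)$. By Proposition~\ref{prop:single}(iii), this polygon is the graph of a convex function on $(0,a(0)]$.

Jensen's inequality now shows that, for any random integer $R$, some real $r$ has $a(r)=\E\,a(R)$ and $c(r)\le\E\,c(R)$. With Lemma~\ref{lem:pair}, this gives $L(b)\ge\min\{c(\br):a(\br)\le b\}$. The minimum exists by continuity and because $c(r)\ge\lfloor r\rfloor$. Running the threshold rules separately attains it. Convexity of $L$ and the last assertion follow from the convexity of the polygons. \qed

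\section{Proofs for Sections~\ref{sec:policy} and~\ref{sec:analysis}}

The coefficient $|\bu|!/\prod_mu_m!$ counts the words over the alphabet $\{1,\dots,M\}$ in which each letter $m$ occurs $u_m$ times. We may thus read \eqref{eq:Phi} as a sum over all finite words.

\subsection{Proof of Lemma~\ref{lem:feasible}}

Every term of \eqref{eq:Phi} is nondecreasing in $S_m$, so $0\le A_m\le1$. Separating the empty word and grouping the others by their first letter gives
\[
\Phi(\bS)=\prod_mg_{r_m}(S_m)+\frac1B\sum_m\Phi(\bS-\be_m).
\]
Hence $|\bA(\bS)|\le B$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Stationary law.} On $\{\bS\ge\lfloor\br\rfloor\}$ the chain is irreducible and nonexplosive. The weights $\Psi(\bS)=\Phi(\bS)\prod_m\rho_m^{S_m}/S_m!$ satisfy detailed balance:
\[
\lambda_m\Psi(\bS)=\nu_m(S_m+1)\,A_m(\bS+\be_m)\,\Psi(\bS+\be_m).
\]
By \eqref{eq:Phi}, $\Psi$ is the $\bS$-marginal of
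\[
\Psi(\bS,\bu)=\frac{|\bu|!}{B^{|\bu|}}\prod_m\frac{\Gamma_m(r_m+u_m)}{u_m!}\;\prod_m\phi_{m,\,r_m+u_m}(S_m),
\]
where $\phi_{m,r}$ is the law $\phi_r$ of content $m$. Given $\bu$, the queues are therefore independent, with thresholds raised from $\br$ to $\br+\bu$.

\emph{The total increase is small.} Let $D_n$ be the total weight of $\{|\bu|=n\}$. It is the sum of $B^{-n}\prod_m\Gamma_m(r_m+u_m)$ over words of length $n$. Appending the letter $m$ multiplies a term by $a_m(r_m+u_m)/B$, which is at most $a_m(r_m)/B$ by \eqref{eq:shift}. With $\sigma=a(\br)/B<1$, we obtain
\[
D_{n+1}\le\sigma D_n .
\]
So $\Psi$ is summable, and its normalization $\psi$ is the stationary law. Multiplying by $n+1$ and summing gives $\E|\bu|\le\sigma(\E|\bu|+1)$ under the normalized joint law. By \eqref{eq:shift} again,
\[
\E_\psi|\bS|=\E\,c(\br+\bu)\le c(\br)+\E|\bu|\le c(\br)+\frac\sigma{1-\sigma}.
\]

\emph{The initial state does not matter.} Given $\bu$, the variable $S_m-u_m$ is stochastically smaller than $\phi_{m,r_m}$, by the proof of \eqref{eq:shift}. Since $|\bu|$ has a geometric tail, $\E_\psi e^{\theta|\bS|}<\infty$ for some $\theta>0$.

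From a state $\mathbf x\ge\lfloor\br\rfloor$, stationarity gives $\PP_{\mathbf x}(\bS_t=\mathbf y)\le\psi(\mathbf y)/\psi(\mathbf x)$. Dominated convergence yields $\E_{\mathbf x}|\bS_t|\to\E_\psi|\bS|$. Jensen's inequality yields
\[
\theta\,\E_{\mathbf x}|\bS_t|\le\ln\E_\psi e^{\theta|\bS|}+\ln\frac1{\psi(\mathbf x)}=O(1+|\mathbf x|^2),
\]
uniformly in $t$, because $\Phi(\mathbf x)\ge\Phi(\lfloor\br\rfloor)>0$. A content with $S_m\le\lfloor r_m\rfloor$ gets no airtime. So the process enters $\{\bS\ge\lfloor\br\rfloor\}$ once each content has received $\lfloor r_m\rfloor$ requests, and the number of arrivals by then has a finite second moment. Dominated convergence now gives $\E|\bS_t|\to\E_\psi|\bS|$ from the empty state. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Rescale time so that $\max_m\nu_m=1$. Put $h_m=1/\nu_m\in[1,\kappa]$ and
\[
U=\sum_mh_m\one\{S_m\ge1\},\qquad\Lambda=\sum_m\rho_m\one\{S_m=0\}.
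\]
Fix $t\ge0$. We apply \eqref{eq:bar} to the bounded function $f=(U-t)^+$. Let
\[
G=(U+1-t)^+-(U-t)^+\in[0,1].
\]
An arrival to an empty queue $m$ has rate $\lambda_m$. It raises $f$ by at least $h_mG$, by convexity and $h_m\ge1$. A departure that empties queue $m$ has rate $\nu_mA_m$ and lowers $f$ by at most $h_m\one\{U>t\}$. No other transition changes $f$. Hence
\begin{equation}\label{eq:cross}
\E[\Lambda G]\le B\,\PP(U>t).
\end{equation}

Let $x=\E G\in[0,1]$. Then $\E[G;S_m=0]\ge(x-p_m)^+\ge(1-p_m)(x-p_m)$. Also $\sum_m\rho_m(1-p_m)\le B$ by \eqref{eq:first}. Therefore
\[
Bx-\E[\Lambda G]\le\Big(B-\sum_m\rho_m(1-p_m)\Big)x+\sum_m\rho_mp_m(1-p_m)\le qB,
\]
where the last step replaces $x$ by $1$. Together with \eqref{eq:cross}, this gives $\E[G-\one\{U>t\}]\le q$. Equivalently,
\begin{equation}\label{eq:density}
\E\big[(U+1-t)^+;\ U\le t\big]\le q\qquad\text{for all }t\ge0 .
\end{equation}

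We now use that a nonnegative random variable with density at most $d$ has mean at least $1/(2d)$. Let $V$ be independent of $U$, with density $2(1-v)$ on $[0,1]$. By \eqref{eq:density}, $U+V$ has density at most $2q$. So $q>0$ and
\[
\kappa P+\tfrac13\ge\E[U+V]\ge\frac1{4q}.
\]
If $\kappa=1$, then $U$ is an integer, and \eqref{eq:density} at integer $t$ says $\PP(U=t)\le q$. Taking $V$ uniform on $[0,1]$ instead gives $P+\frac12\ge1/(2q)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:upper}, it suffices to bound $F$.

(a) Take any feasible policy with finite cost $C$, and its pair $(\bS,\bA)$. Lemma~\ref{lem:pair} and Proposition~\ref{prop:single}(i) give $\sum_m\rho_m\le\E|\bS|\le C$. Clearly $P\le C$.

If $C<5/6$, use zero thresholds. They have $a(\mathbf 0)\le c(\mathbf 0)\le C$, so $F(B)\le C+C/(1-C)\le7C$.

Suppose $C\ge5/6$. We turn the policy into a solution of the relaxation that leaves spare capacity. On $\{S_m=0\}$, toss an independent coin and set $R_m=0$ with probability $1-p_m$. In all other cases set $R_m=2S_m+1$. Then $\PP(R_m=0)=(1-p_m)^2$, and
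\[
\E\frac1{R_m+1}=\frac12\,\E\frac1{S_m+1}+\frac12(1-p_m)^2,\qquad
\E R_m=2\E S_m+1-(1-p_m)^2\le2\E S_m+2p_m .
\]
By \eqref{eq:crude}, \eqref{eq:first} and the definition of $q$,
\[
\sum_m\E\,a_m(R_m)\le B\Big(1-\frac q2\Big),\qquad
\sum_m\E\,c_m(R_m)\le\sum_m\rho_m+2C+2P\le5C .
\]
Proposition~\ref{prop:relax} with $b=B(1-q/2)$ gives $F(B)\le5C+2/q-1$. By Lemma~\ref{lem:second},
\[
F(B)\le(5+8\kappa)C+\tfrac53\le(8\kappa+7)C .
\]
If $\kappa=1$, the same lemma gives $F(B)\le9C+1\le11C$. Now take the infimum over policies.

(b) Let $\br$ attain $L(B)$. Then $a(\br)\le B$ and $a(\br)\le c(\br)=L(B)$. Choosing $b=a(\br)$ gives $F(B+K)\le L(B)+L(B)/K$.

(c) Write $L=L(B)$ and let $\br$ attain it. Draw $S_m$ from $\phi_{m,r_m}$ and put $R_m=2S_m+1$. By Proposition~\ref{prop:single}(i),
\[
\E\,a_m(R_m)\le a_m(r_m)/2,\qquad \E\,c_m(R_m)\le3c_m(r_m)+1 .
\]
Hence $L(B/2)\le3L+M$. For $0<\epsilon\le1/2$, convexity gives $L((1-\epsilon)B)\le L+\epsilon(4L+2M)$, so
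\[
F(B)\le L+\epsilon(4L+2M)+1/\epsilon .
\]
The choice $\epsilon=(4L+2M)^{-1/2}\le1/2$ proves the first claim.

Now let $B\le M$. If $L\ge B/2$, then $\sqrt{16L+8M}/L\le\sqrt{32/B+32M/B^2}\le8\sqrt M/B$. If $L<B/2$, choosing $b=a(\br)\le L$ gives $F(B)\le(1+2/B)L$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Zero thresholds are feasible and have the least possible cost $\sum_m\rho_m=B$, so $L(B)=B$. In Lemma~\ref{lem:second} we have $q\le2P/M$. Thus $2P(2P+1)\ge M$, and every policy costs at least $P\ge(\sqrt M-1)/2$.

Now let the cache size be $n=B+K$. Take the pair of any policy with finite cost, and let $U$ be the number of nonempty queues. Applying \eqref{eq:bar} to $\one\{U>k\}$ gives
\[
B(1-k/M)\,\PP(U=k)\le\min\{k+1,n\}\,\PP(U=k+1),\qquad0\le k<M .
\]
So $U$ dominates, in likelihood ratio, the law for which these are equalities. As $M\to\infty$, the unnormalized weights of that law increase to those of the $M/M/n$ queue with load $B$. Its mean therefore tends to the Erlang value
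\[
B+\frac BK\Big(1+\frac Kn\sum_{k<n}\frac{B^k/k!}{B^n/n!}\Big)^{-1}.
\]
For fixed $K$, Stirling's formula bounds the sum by $e^Bn!/B^n=O(\sqrt B)$. The mean is thus $B(1+1/K-o(1))$ as $B\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:whittle}}

Both instances have one popular content, $N$ rare contents of equal load, and a large integer parameter $k$. By Proposition~\ref{prop:single}(iii), for $N$ large enough every nonempty rare content has a larger index than the popular content has in any state $s\le k^2$.

Let $\tau$ be the time in which $k^2$ popular requests arrive on average, and fix $t\ge2\tau$. In each case we find an event $\mathcal E$ on which the nonempty rare contents suffice to fill the cache throughout $[t-\tau,t]$. It is independent of the popular arrivals, and its probability is at least some $\gamma>0$ that does not depend on $k$ or $t$. On $\mathcal E$, the popular queue is not served in this interval while its length is at most $k^2$. Hence
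\[
\E|\bS_t|\ge\gamma\,\E\min\{k^2,\mathrm{Poisson}(k^2)\}\ge\gamma k^2/2 .
\]
It then suffices to show that the optimal cost is $O(k)$.

(i) All delivery rates are $1$. The popular content has $\lambda=1$, so $\tau=k^2$. The rare contents have total rate $B-1/k$. Give them threshold $0$, and give the popular content threshold $2k-1$. By \eqref{eq:crude}, $a(\br)\le B-1/(2k)$ and $c(\br)\le B+2k$. Theorem~\ref{thm:upper} gives $\OPT(B)\le5kB$.

Let $\Pi_1$ count the rare arrivals from time $t-2\tau$. As long as these ask for distinct contents, they depart at total rate at most $B$. We may generate their departures by thinning a Poisson process $\Pi_2$ of rate $B$ that is independent of all arrivals. At least $\Pi_1-\Pi_2$ of them are then outstanding.

Let $\mathcal E$ be the event that the rare arrivals in $[t-2\tau,t]$ ask for distinct contents and that $\Pi_1-\Pi_2>k$ throughout the second half of this interval. As $k\to\infty$, the process $(\Pi_1-\Pi_2)(k^2s)/k$ converges to a Brownian motion with drift $-1$ and variance $2B$. This limit exceeds $1$ on all of $[1,2]$ with positive probability. For fixed $k$, the probability of a repeated content tends to $0$ as $N\to\infty$. So $\mathcal E$ is as required for large $k\ge B$ and $N$ large enough.

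(ii) The popular content has $\lambda=1/4$ and $\nu=1$, so $\tau=4k^2$. Each rare content has $\nu=1/\tau$ and load $1/(4N)$. Zero thresholds and Theorem~\ref{thm:upper} give $\OPT(1)\le3/2$.

The number of rare requests that arrive in $[t-2\tau,t-\tau]$ with size above $2\tau$ is Poisson with mean $e^{-2}/4$. All of them remain until time $t$. Let $\mathcal E$ be the event that they cover at least $n$ distinct contents. For large $N$, its probability is bounded below by a positive constant depending only on $n$. \qed

\section{Proofs for Section~\ref{sec:learning}}

\subsection{Proof of Theorem~\ref{thm:learn}}

\emph{Concentration.} Let $Y$ be the total size arriving in a window of length $T$ for a fixed set of contents with total load $\rho>0$. For every $s<\nu_0$,
\[
\ln\E e^{sY}=\sum_m\frac{T\rho_ms}{1-s/\nu_m}\le\frac{T\rho s}{1-s/\nu_0}.
\]
Chernoff's bound with $s=\nu_0(1-\sqrt{\rho/x})$ bounds the tail of $Y/T$ beyond $x>0$, on either side of $\rho$, by $\exp(-\nu_0T(\sqrt x-\sqrt\rho)^2)$. Hence
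\[
\PP\big(|\sqrt{Y/T}-\sqrt\rho|>\eta\big)\le2e^{-\nu_0T\eta^2}=\frac\delta{M+1}.
\]
Apply this to each content in the first window. Apply it also to the cold set in the second window, which is independent of the first; an empty cold set needs no bound. With probability at least $1-\delta$ all these estimates are accurate, and we assume so from now on.

\emph{Hot contents.} Here $\eta\le\epsilon\sqrt{\hat\rho_m}/6$, so
\[
1\le\frac{\bar\rho_m}{\rho_m}\le\Big(\frac{1+\epsilon/6}{1-\epsilon/6}\Big)^2\le1+\epsilon .
\]
The last step holds by convexity, since it holds at $\epsilon=0$ and $\epsilon=1$.

\emph{Cold contents.} Here $\rho_m\le(7/6)^2\vartheta\le\frac32\vartheta$. Let $(a_m^*,c_m^*)$ be the airtimes and costs of a solution attaining $L(B)$. Let $a^*_{\rm h}$ and $a^*_{\rm c}$ be its total hot and cold airtimes, and let $\rho_{\rm c}$ be the true cold load. Jensen's inequality gives
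\begin{equation}\label{eq:jensen}
a_m^*\ge\frac{\rho_m}{1+c_m^*}\ge\rho_m-\rho_mc_m^* .
\end{equation}
Thus $\rho_{\rm c}\le a^*_{\rm c}+\frac32\vartheta Z=a^*_{\rm c}+\frac32\epsilon B\le\frac52B$. Since $\eta\le\epsilon/6$ and $B\ge1$,
\[
\rho_{\rm c}\le\bar\rho_{\rm c}\le\rho_{\rm c}+4\eta\sqrt{\rho_{\rm c}}+4\eta^2\le a^*_{\rm c}+3\epsilon B .
\]
The budget in line 4 is therefore at least $(1+\epsilon)B-a^*_{\rm c}$. This is positive and at least $(1+\epsilon)a^*_{\rm h}$.

\emph{The learned thresholds.} In the solution attaining $L(B)$, each law is a mixture of two integer-threshold laws. For the hot contents, use the same mixture weights with loads $\bar\rho_m$. By Proposition~\ref{prop:single}(ii), airtimes and costs grow by a factor of at most $1+\epsilon$. By Proposition~\ref{prop:relax}, the relaxation in line 4 has value at most $(1+\epsilon)\sum_{m\text{ hot}}c_m^*$.

Passing from $\bar\rho_m$ to the smaller true loads cannot increase airtime or cost, again by Proposition~\ref{prop:single}(ii). Each cold content has airtime at most $\rho_m$ and cost $\rho_m\le c_m^*$. So the output $\hat\br$ satisfies
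\[
c(\hat\br)\le(1+\epsilon)L(B),\qquad a(\hat\br)\le\min\{(1+4\epsilon)B,\ c(\hat\br)\}.
\]
Theorem~\ref{thm:upper} with cache size $B'$ bounds the cost by $(1+1/K)\,c(\hat\br)$. \qed

\subsection{Proof of Theorem~\ref{thm:prop}}

Fix $\beta$ and a time, and let sums run over the nonempty contents. We claim that $\sum_mS_m\beta_m/A_m\le|\bS|$. This is clear if all of them have $A_m=1$. Otherwise $wB=\sum_m\min\{w,S_m\}$, and
\[
\sum_m\frac{S_m\beta_m}{A_m}=\sum_m\beta_m\max\{w,S_m\}\le wB+\sum_m(S_m-w)^+=|\bS| .
\]
Since $A_m/\beta_m+\beta_m/A_m\ge2$, it follows that $|\bS|\le\sum_mS_mA_m/\beta_m$. A request receives at most its size in airtime while it waits, so $\int_0^TS_{m,t}A_{m,t}\,dt\le Y_m(T)$. Integrating proves \eqref{eq:regret}.

In the Poisson model, $\E Y_m(T)=\rho_mT$. Take $\beta_m=a_m^*$. By \eqref{eq:jensen}, $\sum_m\rho_m/\beta_m\le L(B)+M\le\OPT(B)+M$. \qed

\end{document}
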